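# Limiting subdifferentials of indefinite integrals: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an essentially bounded measurable function $f$ on $[a,b]$, N.H. Chieu expressed the limiting subdifferential of $F(x)=\int_a^x f(t)\,dt$ at an interior point as a union of two intervals whose endpoints are essential upper and lower limits of $f$. We derive this formula from the definitions by minimizing a continuous function on a compact interval. The proof uses neither the Clarke subdifferential, nor the Borwein–Fitzpatrick theorem, nor differentiability almost everywhere. It applies without change to every Lebesgue integrable $f$.

*Keywords:* Indefinite integral; Fréchet subdifferential; Limiting subdifferential; Essential limit; Darboux property

## 1. Introduction

The indefinite integral

$$F(x)=\int_a^x f(t)\,dt \tag{1.1}$$

of a continuous function $f$ has derivative $f$. For discontinuous $f$, one may ask instead how the limiting (Mordukhovich) subdifferential $\partial F(x)$ depends on the values of $f$ near $x$. The main theorem of Chieu's paper [2, Theorem 3.1] answers this question for $f\in L^\infty[a,b]$ and $x\in(a,b)$. The answer is formula (3.1) below.

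The proof in [2], which is the only earlier one we know, rests on three results of nonsmooth analysis:

- Clarke's computation of the Clarke subdifferential $\partial_C F$ [3, p. 34].
- The theorem of J.M. Borwein and S.P. Fitzpatrick [1], which recovers the limiting subdifferential of a locally Lipschitz function on an interval from its Clarke subdifferentials at nearby points.
- The identity $\partial_C F=\overline{\mathrm{co}}\,\partial F$ for Lipschitz $F$ (see [6]).

These give a formula with iterated limits, which is then reduced to (3.1) by a countable covering argument. The two-interval form of the answer comes from [1], which is the closest work preceding [2].

We give a direct proof that needs none of these steps. One inclusion follows from the fact that a bound on $f$ also bounds its averages. For the other, we subtract a $C^1$ function from $F$ so that the difference has an interior minimum. Boundedness of $f$ is never used, so the formula holds for all $f\in L^1[a,b]$.

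Forcing an interior minimum is the idea of the textbook proof of Darboux's intermediate value theorem for derivatives [4]. Obtaining Fréchet subgradients from smooth functions that touch from below is also standard (see [5]). We claim no novelty for either device. We know [1] only through the statement in [2, Theorem 2.3], and these devices may well occur in its proof. What this note contributes is their direct application to the integrand.

Section 2 gives the definitions and one elementary fact about integrals. Section 3 proves the formula and illustrates it. The separate problem on Aumann integrals treated in [2, Section 4] is not considered here.

## 2. Preliminaries

Throughout, $f\in L^1[a,b]$ with respect to Lebesgue measure, and $F$ is the continuous function (1.1). We put $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. For $\alpha,\beta\in\mathbb R\cup\{\pm\infty\}$, the symbol $[\alpha,\beta]$ denotes the possibly empty set $\{p\in\mathbb R\mid \alpha\leqslant p\leqslant\beta\}$.

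**Definition 2.1.** (See [5].) Let $x\in(a,b)$. A real number $p$ belongs to the *Fréchet subdifferential* $\hat\partial F(x)$ if

$$\liminf_{y\to x}\frac{F(y)-F(x)-p(y-x)}{|y-x|}\geqslant 0.$$

It belongs to the *limiting subdifferential* $\partial F(x)$ if there are sequences $x_k\to x$ and $p_k\to p$ with $p_k\in\hat\partial F(x_k)$.

The usual additional requirement $F(x_k)\to F(x)$ holds automatically here. Treating $y<x$ and $y>x$ separately, we see that $p\in\hat\partial F(x)$ means

$$\limsup_{h\to0^+}\frac1h\int_{x-h}^{x}f(t)\,dt\;\leqslant\; p\;\leqslant\;\liminf_{h\to0^+}\frac1h\int_x^{x+h}f(t)\,dt. \tag{2.1}$$

The following fact is standard, and its proof is included for completeness.

**Lemma 2.1.** *If $g$ is integrable on a bounded open interval $I$ and positive on a subset of positive measure, then $\int_c^d g(t)\,dt>0$ for some $c<d$ in $I$.*

**Proof.** Otherwise $g$ has nonpositive integral over every subinterval of $I$, and hence over every open subset of $I$. Up to a null set, $E=\{t\in I\mid g(t)>0\}$ is the intersection of a decreasing sequence of open subsets of $I$. Dominated convergence gives $\int_E g(t)\,dt\leqslant0$, a contradiction. $\square$

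## 3. The limiting subdifferential formula

As in [2], for $x\in(a,b)$ we use the following essential limits, in which $M$ ranges over $\mathbb R$:

$$\begin{aligned}
f^+(x)&=\inf\{M\mid f\leqslant M\text{ a.e. on }[x-\varepsilon,x+\varepsilon]\text{ for some }\varepsilon>0\},\\
f^+_+(x)&=\inf\{M\mid f\leqslant M\text{ a.e. on }[x,x+\varepsilon]\text{ for some }\varepsilon>0\},\\
f^-(x)&=\sup\{M\mid f\geqslant M\text{ a.e. on }[x-\varepsilon,x+\varepsilon]\text{ for some }\varepsilon>0\},\\
f^-_-(x)&=\sup\{M\mid f\geqslant M\text{ a.e. on }[x-\varepsilon,x]\text{ for some }\varepsilon>0\}.
\end{aligned}$$

When $f\in L^\infty[a,b]$, all four are finite and the next statement is exactly [2, Theorem 3.1].

**Theorem 3.1.** *Let $f\in L^1[a,b]$ and let $F$ be given by* (1.1). *Then, for every $x\in(a,b)$,*

$$\partial F(x)=\bigl[f^-(x),f^+_+(x)\bigr]\cup\bigl[f^-_-(x),f^+(x)\bigr]. \tag{3.1}$$

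**Proof.** Replacing $f(t)$ by $-f(-t)$ on $[-b,-a]$, and $x$ by $-x$, replaces $F(t)$ by $F(-t)-F(b)$. This reflection changes the sign of all subgradients, exchanges left and right, and turns each interval in (3.1) into the negative of the other. We use it once in each inclusion.

*The inclusion $\subset$.* Let $x_k\to x$ and $p_k\to p$ with $p_k\in\hat\partial F(x_k)$. After passing to a subsequence and reflecting if necessary, we may assume that $x_k\geqslant x$ for all $k$.

If $f\leqslant M$ a.e. on $[x,x+\varepsilon]$, then the right inequality in (2.1), applied at $x_k$, gives $p_k\leqslant M$ for large $k$. If $f\geqslant M$ a.e. on $[x-\varepsilon,x+\varepsilon]$, then the left inequality gives $p_k\geqslant M$ for large $k$. Hence $f^-(x)\leqslant p\leqslant f^+_+(x)$.

*The inclusion $\supset$.* By reflection, it suffices to consider $p\in[f^-(x),f^+_+(x)]$. Take any $\varepsilon>0$ with $[x-\varepsilon,x+\varepsilon]\subset(a,b)$.

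Since $p-\varepsilon<f^+_+(x)$, we have $f>p-\varepsilon$ on a subset of $(x,x+\varepsilon)$ of positive measure. Lemma 2.1 gives $v<v'$ in $(x,x+\varepsilon)$ with

$$\int_v^{v'}\bigl(f(t)-(p-\varepsilon)\bigr)\,dt>0. \tag{3.2}$$

Since $p+\varepsilon>f^-(x)$ and $(x-\varepsilon,v)$ is a neighborhood of $x$, we have $f<p+\varepsilon$ on a subset of $(x-\varepsilon,v)$ of positive measure. Lemma 2.1 gives $u<u'$ in $(x-\varepsilon,v)$ with

$$\int_u^{u'}\bigl(f(t)-(p+\varepsilon)\bigr)\,dt<0. \tag{3.3}$$

Thus $u<u'<v<v'$. Let $q$ be the continuous function that equals $p+\varepsilon$ on $[u,u']$, equals $p-\varepsilon$ on $[v,v']$, and is affine on $[u',v]$. Let $Q$ be a primitive of $q$, and put $G=F-Q$.

By (3.3) and (3.2), $G(u')<G(u)$ and $G(v)<G(v')$. The continuous function $G$ therefore attains its minimum over $[u,v']$ at an interior point $w$. For $y$ near $w$,

$$F(y)-F(w)\geqslant Q(y)-Q(w)=q(w)(y-w)+o(|y-w|),$$

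so $q(w)\in\hat\partial F(w)$. Since $|w-x|<\varepsilon$ and $|q(w)-p|\leqslant\varepsilon$, letting $\varepsilon\to0$ gives $p\in\partial F(x)$. $\square$

The integrand in the next example is unbounded, has no one-sided limits at $0$, and is not a step function. It therefore lies outside the three classes treated in [2].

**Example 3.1.** On $[-1,1]$, let

$$f(t)=\begin{cases}2+|t|^{-1/2}\sin^2(1/t)&\text{if }t<0,\\ 0&\text{if }t=0,\\ \sin^2(1/t)&\text{if }t>0.\end{cases}$$

Then $f$ is integrable, and $f^-(0)=0$, $f^+_+(0)=1$, $f^-_-(0)=2$, $f^+(0)=+\infty$. Theorem 3.1 gives

$$\partial F(0)=[0,1]\cup[2,+\infty).$$

Because unbounded integrands are allowed, the theorem also contains the formulae for $\partial F$ in all seven cases of [2, Proposition 3.1].

**Corollary 3.1.** *Suppose that $f\in L^1[a,b]$ has a left limit $\alpha$ and a right limit $\beta$ at $x\in(a,b)$, each finite or infinite. Then*

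$$\partial F(x)=\begin{cases}[\alpha,\beta]&\text{if }\alpha\leqslant\beta,\\ \{\alpha,\beta\}\cap\mathbb R&\text{if }\beta<\alpha.\end{cases}$$

**Proof.** In this case (3.1) reads $\partial F(x)=[\min\{\alpha,\beta\},\beta]\cup[\alpha,\max\{\alpha,\beta\}]$. $\square$
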